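\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vin}{v^{\mathrm{in}}}
\newcommand{\vfar}{v^{\mathrm{far}}}
\newcommand{\vnear}{v^{\mathrm{near}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}

\title{Exact Damping Thresholds for Auto-Conditioned\\ Frank-Wolfe Algorithms without Rejected Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
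Auto-conditioned Frank-Wolfe methods learn the smoothness constant in the closed-loop stepsize from the iterates. The method of Giang-Tran, Shafiee and Ho-Nguyen lets this estimate decay by damping factors $r_t$, and it has two safeguards: the products $P_t=r_0\cdots r_{t-1}$ stay bounded away from zero, and a step is rejected unless it lowers the objective. We ask how fast the estimate may decay if no step is ever rejected, and we answer this exactly for arbitrary damping sequences. The Frank-Wolfe gap tends to zero on every smooth problem if and only if $\inf_t P_t>0$. The objective values converge to the optimum on every smooth convex problem if and only if
\[
\inf_{t\ge2}\ P_t\,\sqrt{\log_2 t}\ \,2^{\sqrt{2\log_2 t}}>0 .
\]
The convex threshold is set by chains of consecutive ascent steps. We show that their worst-case amplification is described by the solution of $E'(x)=E(x/2)$, $E(0)=1$. The same function governs the undamped method: underestimating the smoothness constant by a factor $\kappa$ can multiply the initial error by $\kappa^{(1/2+o(1))\log_2\kappa}$, and by no more.
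\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:opt}
f^\star:=\min_{x\in\cX} f(x)
\end{equation}
under two assumptions, which are in force throughout.

\begin{assumption}[Dictionary]\label{ass:X}
$\cX=\conv(\cA)$ for a compact set $\cA\subset\R^n$ of diameter $D>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:f}
The gradient of $f:\R^n\to\R$ is $L$-Lipschitz in the Euclidean norm.
\end{assumption}

The closed-loop stepsize of the Frank-Wolfe method \cite{FW,Jaggi} requires $L$. Giang-Tran, Shafiee and Ho-Nguyen \cite{GSH} use an estimate $L_t$ instead. After forming a trial point $\bar x_{t+1}$, they set $L_{t+1}=\max\{\ell(x_t,\bar x_{t+1}),\,r_tL_t\}$, where
\begin{equation}\label{eq:ell}
\ell(x,y):=\frac{2\,|f(y)-f(x)-\nabla f(x)^\top(y-x)|}{\|y-x\|^2}\quad(x\ne y),\qquad \ell(x,x):=0 .
\end{equation}
The damping factor $r_t\in(0,1]$ lets the method forget large curvatures that it met in the past. Their analysis relies on two safeguards. The product of all damping factors must be positive, and the trial point must pass the acceptance test $f(\bar x_{t+1})<f(x_t)$.

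The first safeguard allows only a bounded amount of forgetting over the entire run. The second makes the method retry from the same point with a larger estimate, which amounts to backtracking spread over several iterations. Line search-free gradient methods such as that of \cite{MM} need neither. It is therefore natural to ask: \emph{how much may the method forget if it never rejects a step?}

In the convex case the answer comes from the following mechanism. A step can increase $f$ only if it more than doubles the estimate, and it can multiply the error by at most a factor of order $L/L_t$. An estimate that has decayed to $2^{-j}L$ thus leaves room for about $j$ ascents, with total amplification about $2^j2^{j-1}\cdots2\approx2^{j^2/2}$. This cancels an error of order $1/t$ when $j\approx\sqrt{2\log_2t}$. We make this calculation exact, including its lower-order correction. Our contributions are as follows.

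\begin{enumerate}[label=$\diamond$,leftmargin=*]
\item We characterize the damping sequences for which the method without the test converges (Theorem~\ref{thm:main}). For general smooth objectives, the condition of \cite{GSH} turns out to be necessary and sufficient. For convex objectives, the exact condition is $P_t\gtrsim2^{-\sqrt{2\log_2t}}/\sqrt{\log t}$. No regularity of the sequence is assumed.
\item We prove a last-iterate bound that holds for every damping sequence (Theorem~\ref{thm:rate}). For convex objectives it gives the rate $O(1/t)$ under the condition of \cite{GSH}, and $t^{-1+o(1)}$ for schedules that forget an unbounded amount.
\item We determine how far the error can rise above its initial value (Theorems~\ref{thm:overshoot} and~\ref{thm:overshoot-lb}). Without damping, the worst-case factor is $E(\Theta(L/L_0))$, where $E'(x)=E(x/2)$. This also holds for the auto-conditioned gradient method.
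\end{enumerate}

\subsection{Related Works}

\paragraph{Auto-Conditioned Methods.}
Malitsky and Mishchenko \cite{MM} showed that gradient descent on convex functions needs no descent test, even with stepsizes that may grow geometrically. Li and Lan \cite{LL} obtained accelerated rates without line search, and Takahashi \cite{Tak} did so for conditional gradient sliding. These analyses concern gradient or proximal steps, which may be computed inexactly, rather than the closed-loop Frank-Wolfe step. Lan, Li and Xu \cite{LLX} use the running maximum of the signed version of \eqref{eq:ell} in a projected gradient method that accepts every step. They bound the number of ascents by $O(\log(L/L_0))$, and their size through the diameter. Our bound on the ascents involves no diameter.

\paragraph{Adaptive Frank-Wolfe Stepsizes.}
Backtracking is analyzed in \cite{Ped}, an acceptance test for open-loop steps in \cite{CBP}, and a cumulative estimator in \cite{Yuan}. The works closest to ours are \cite{GSH} and the conditional gradient method of Yagishita and Ito \cite[Algorithm~3]{YI}. The latter has neither damping nor a test. With its safety factor set to one, it is the case $r_t\equiv1$ of our setting. Its complexity bound concerns the smallest gap over the run, with a constant that depends on the ascent steps. In all of \cite{LLX,YI,GSH} the estimate can jump only finitely often. We are not aware of an earlier last-iterate guarantee for this step without a test when infinitely many jumps are possible, or of any necessary condition on the damping.

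\paragraph{Counterexamples and Overshoot.}
Bolte, Combettes and Pauwels \cite{BCP} construct convex problems on which the Frank-Wolfe iterates do not converge although the objective values do. In our convex example the values themselves fail to converge. The Barzilai-Borwein method, whose stepsize also lags by one iteration, can cycle on strongly convex functions \cite{BDH}. Exponential overshoot is known for untuned decreasing stepsizes \cite{YLFH}. The function $E$ is the classical deformed exponential, and equations of its type were studied by Mahler \cite{Mahler} and de Bruijn \cite{dB} in connection with partitions into powers. We prove the few facts about it that we need.

\subsection{Notation and Outline}

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. Elements of $\cA$ are called atoms. Section~\ref{sec:framework} gives the algorithm, the two damping conditions and the main theorem. Section~\ref{sec:upper} proves the convergence guarantees. Section~\ref{sec:lower} constructs the matching examples.

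\section{Proposed Framework}\label{sec:framework}

The algorithm below is that of \cite{GSH} with the closed-loop Frank-Wolfe subroutine and without the acceptance test.

\medskip\hrule\smallskip
\textbf{Algorithm 1} (auto-conditioned Frank-Wolfe without rejected steps).

\textbf{Input:} $x_0\in\cX$, $L_0\in(0,L]$, and damping factors $r_t\in(0,1]$. For $t=0,1,2,\dots$, set
\begin{align*}
&v_t\in\argmin_{v\in\cA}\nabla f(x_t)^\top v,\qquad d_t=x_t-v_t,\qquad g_t=\nabla f(x_t)^\top d_t,\\
&\gamma_t=\min\Big\{\frac{g_t}{L_t\|d_t\|^2},\,1\Big\}\quad(\gamma_t=0\text{ if }g_t=0),\\
&x_{t+1}=x_t-\gamma_td_t,\qquad L_{t+1}=\max\{\ell(x_t,x_{t+1}),\,r_tL_t\}.
\end{align*}
\hrule\medskip

In \cite{GSH} the input is generated from an atom $x_{-1}$: the point $x_0$ solves the linear subproblem at $x_{-1}$, and $L_0=\ell(x_{-1},x_0)$. Our guarantees allow any input, and our main counterexample uses this initialization.

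The Frank-Wolfe gap $g_t\ge0$ vanishes exactly at stationary points. We also write
\[
\Delta_t:=f(x_t)-f^\star,\qquad p_t:=\gamma_tg_t,\qquad P_t:=\prod_{s<t}r_s,\qquad M_t:=\frac{L_t}{P_t},\qquad \kappa_t:=\frac{L}{L_0P_t},
\]
and, for $t\ge2$,
\[
\omega(t):=\nu2^\nu\quad\text{with}\quad\nu=\sqrt{2\log_2t}.
\]
The first of our two conditions is the one imposed in \cite{GSH}. The second is strictly weaker.

\begin{condition}[Bounded forgetting]\label{cond:1}
$\inf_{t\ge0}P_t>0$.
\end{condition}

\begin{condition}[Slow forgetting]\label{cond:2}
$\inf_{t\ge2}P_t\,\omega(t)>0$.
\end{condition}

\begin{theorem}\label{thm:main}
Fix a damping sequence $\{r_t\}_{t\ge0}\subset(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item Every run of Algorithm~1 on every instance of \eqref{eq:opt} satisfies $g_t\to0$ if and only if Condition~\ref{cond:1} holds.
\item Every run of Algorithm~1 on every convex instance of \eqref{eq:opt} satisfies $\Delta_t\to0$ if and only if Condition~\ref{cond:2} holds.
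\end{enumerate}
\end{theorem}

Sufficiency is proved in Lemma~\ref{lem:bounded} and Corollary~\ref{cor:suff}, and necessity in Theorems~\ref{thm:convex-lb} and~\ref{thm:nonconvex-lb}. The schedule proposed in \cite{GSH} is the case $c=1$, $\theta>1$ of the following family.

\begin{corollary}\label{cor:family}
Let $r_t=1-c/\big((t+1)\log^\theta(t+3)\big)$ with $c\in(0,1]$ and $\theta>0$. Algorithm~1 converges on all smooth instances if and only if $\theta>1$. It converges on all convex instances if and only if
\[
\theta>\tfrac12,\qquad\text{or}\qquad\theta=\tfrac12\ \text{ and }\ c\le\sqrt{(\log2)/2}\approx0.589 .
\]
\end{corollary}

\begin{proof}
Since $\sum_t(1-r_t)^2<\infty$, comparison with an integral shows that $\log(1/P_t)$ is bounded for $\theta>1$, equals $c\log\log t+O(1)$ for $\theta=1$, and equals $\frac{c}{1-\theta}\log^{1-\theta}t+O(1)$ for $\theta<1$. Compare this with $\log\omega(t)=\sqrt{2\log2\,\log t}+\frac12\log\log t+O(1)$ and apply Theorem~\ref{thm:main}.
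\end{proof}

We next record the one-step estimates. Apart from the upper bound on $p_t$, they are essentially those of \cite[Lemmas~2--4]{GSH}.

\begin{lemma}\label{lem:basic}
For every $t\ge0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $L_t\le L$ and $M_{t+1}/M_t\ge\max\{1,L_{t+1}/L_t\}$.
\item $\Delta_{t+1}\le\Delta_t-\big(1-\frac{L_{t+1}}{2L_t}\big)p_t$.
\item $\min\{g_t,\ g_t^2/(L_tD^2)\}\le p_t\le2(L/L_t)\Delta_t$.
\item If $f$ is convex, then $g_t\ge\Delta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\ell\le L$ and $M_{t+1}/M_t=L_{t+1}/(r_tL_t)$. For (ii), combine $f(x_{t+1})\le f(x_t)-p_t+\frac12L_{t+1}\gamma_t^2\|d_t\|^2$ with $L_t\gamma_t\|d_t\|^2\le g_t$. The lower bound in (iii) follows from the definition of $\gamma_t$. For the upper bound, take the shorter step $\gamma=\gamma_tL_t/L$. It is feasible and satisfies $L\gamma\|d_t\|^2\le g_t$, so
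\[
f^\star\le f(x_t-\gamma d_t)\le f(x_t)-\frac{\gamma g_t}2=f(x_t)-\frac{L_t}{2L}p_t .
\]
For (iv), if $x^\star$ is a minimizer, then $g_t\ge\nabla f(x_t)^\top(x_t-x^\star)\ge\Delta_t$.
\end{proof}

When the acceptance test is kept, the usual backtracking argument shows that no damping condition is needed for convergence. The thresholds in Theorem~\ref{thm:main} therefore measure precisely the cost of removing the test.

\begin{proposition}\label{prop:test}
Modify Algorithm~1 so that it keeps $x_t$ whenever the trial point does not lower $f$, still updating $L_t$ from the trial point. Then, for every damping sequence, $\liminf_tg_t=0$. If $f$ is convex, then $\Delta_t\to0$.
\end{proposition}

\begin{proof}
Suppose that $g_t\ge\varepsilon>0$ for all large $t$, and let $\tilde L_t=\max\{L_t,\varepsilon/D^2\}$. For such $t$ we have $\tilde L_t\gamma_t\|d_t\|^2\le g_t$, because $\gamma_t\le1$. Since $\tilde L_t$ is positive and bounded, $\tilde L_{t+1}\le\frac32\tilde L_t$ infinitely often. At these iterations, the proof of Lemma~\ref{lem:basic}(ii) shows that the trial point lowers $f$ by at least $p_t/4\ge\frac14\min\{\varepsilon,\varepsilon^2/(LD^2)\}$. As $f(x_t)$ never increases, this is impossible. The convex claim follows from monotonicity and Lemma~\ref{lem:basic}(iv).
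\end{proof}

Both our upper and our lower bounds are expressed through the function
\[
E(x):=\sum_{k\ge0}2^{-k(k-1)/2}\,\frac{x^k}{k!},\qquad x\ge0 .
\]
It is increasing and convex, with $E(0)=1$ and $E'(x)=E(x/2)$.

\begin{lemma}\label{lem:E}
\begin{enumerate}[label=(\roman*)]
\item For $x\ge0$ and $q\ge2$, we have $E(x)\ge\big(1+(1-2/q)x\big)E(x/q)$. In particular, $E(x)\ge\frac x2E(x/4)$.
\item For $\nu\ge1$, we have $E(\nu2^\nu/10)\le2^{\nu^2/2}\le E(\nu2^\nu)$. In particular, $E(\omega(t)/10)\le t\le E(\omega(t))$, and $E(x)=x^{(1/2+o(1))\log_2x}$ as $x\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tangent of $E$ at $2x/q$ gives $E(x)\ge E(2x/q)+(1-2/q)xE(x/q)$, which implies (i). For (ii), completing the square yields
\[
2^{-\nu^2/2}E(c\nu2^\nu)=\sum_{k\ge0}2^{-(k-\nu)^2/2}\,\frac{(\sqrt2\,c\nu)^k}{k!}.
\]
For $c=1$, the term $k=\lfloor\nu\rfloor$ is at least $1$. For $c=1/10$, the inequality $-(k-\nu)^2/2\le k-\nu+1/2$ bounds the sum by $2^{1/2-\nu}e^{\sqrt2\nu/5}\le2^{(1-\nu)/2}\le1$.
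\end{proof}

\section{General Convergence Guarantees}\label{sec:upper}

We first bound the ascents without assuming convexity. We then combine this bound with the progress that convexity provides.

\subsection{Nonconvex settings}

\begin{theorem}\label{thm:overshoot}
For every damping sequence and every $T\ge0$, we have $\Delta_T\le E(8\kappa_T)\,\Delta_0$.
\end{theorem}

The proof uses a potential that decreases at every iteration, including those at which $f$ increases. Fix $T$. For $0\le t\le T$, define
\[
\xi_t:=\frac{2L}{M_tP_T},\qquad\Phi_t:=\xi_tE(\xi_t)\,\Delta_t,\qquad\pi_t:=\min\{1,\,p_t/\Delta_t\},
\]
with $\pi_t:=1$ if $\Delta_t=0$. The sequence $\xi_t$ is nonincreasing, $\xi_0=2\kappa_T$, and $\xi_t\ge2L/L_t\ge2$. Together with Lemma~\ref{lem:E}(i), this gives
\begin{equation}\label{eq:ends}
\Phi_T\ge2\Delta_T,\qquad\xi_0E(\xi_0)\le E(8\kappa_T).
\end{equation}

\begin{lemma}\label{lem:potential}
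For $0\le t<T$, we have $\Phi_{t+1}\le(1-\pi_t/2)\,\Phi_t$.
\end{lemma}

\begin{proof}
Write $\xi=\xi_t$ and $q=M_{t+1}/M_t\ge1$, so that $\xi_{t+1}=\xi/q$. Lemma~\ref{lem:basic} gives
\[
\Delta_{t+1}\le\Delta_t+(q/2-1)p_t,\qquad\pi_t\Delta_t\le p_t\le\xi\Delta_t .
\]
If $q\le2$, then $\Delta_{t+1}\le(1-\pi_t+q\pi_t/2)\Delta_t$. Since $E$ is increasing,
\[
\Phi_{t+1}\le\Big(\frac{1-\pi_t}q+\frac{\pi_t}2\Big)\Phi_t\le\Big(1-\frac{\pi_t}2\Big)\Phi_t .
\]
If $q>2$, then $\Delta_{t+1}\le(1+(q/2-1)\xi)\Delta_t$. By Lemma~\ref{lem:E}(i),
\[
\Phi_{t+1}\le\frac12\Big(\frac2q+\Big(1-\frac2q\Big)\xi\Big)E(\xi/q)\,\xi\Delta_t\le\frac12\Phi_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overshoot}]
Lemma~\ref{lem:potential} gives $\Phi_T\le\Phi_0$. Now apply \eqref{eq:ends}.
\end{proof}

This proof uses only that $g_t\ge0$, that the segment $[x_t,x_{t+1}]$ is feasible, and that $L_t\gamma_t\|d_t\|^2\le g_t$. Theorem~\ref{thm:overshoot} therefore also holds for the Matching Pursuit, pairwise and away-step subroutines of \cite{GSH}. It holds as well for the unconstrained gradient step $x_{t+1}=x_t-\nabla f(x_t)/L_t$ when $f$ is bounded below.

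The next lemma proves sufficiency in Theorem~\ref{thm:main}(i). It is the finite-jump argument of \cite{LLX,YI,GSH}.

\begin{lemma}\label{lem:bounded}
If $\{M_t\}$ is bounded, then $g_t\to0$. This is the case under Condition~\ref{cond:1}.
\end{lemma}

\begin{proof}
Since $M_t$ is nondecreasing and bounded, $L_{t+1}/L_t\le M_{t+1}/M_t\le3/2$ for all large $t$. Then $\Delta_{t+1}\le\Delta_t-p_t/4$, so $p_t\to0$, and Lemma~\ref{lem:basic}(iii) gives $g_t\to0$. Finally, $M_t\le L/P_t$.
\end{proof}

\subsection{Convex settings}

\begin{theorem}\label{thm:rate}
Suppose that $f$ is convex. For every damping sequence and every $T\ge0$,
\[
\Delta_T\le\frac{E(8\kappa_T)\,\max\{\Delta_0,\,L_0D^2\}}{T+2}.
\]
\end{theorem}

\begin{proof}
Let $C=\xi_0E(\xi_0)\max\{\Delta_0,L_0D^2\}$ and $\varphi_t=\Phi_t/C$. By Lemma~\ref{lem:potential}, $\varphi_t\le1$. Since $L_t\xi_t=2LP_t/P_T\le L_0\xi_0$, we have
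\[
\frac{\Delta_t}{L_tD^2}=\frac{\Phi_t}{L_t\xi_tE(\xi_t)D^2}\ge\varphi_t .
\]
Lemma~\ref{lem:basic}(iii)--(iv) then gives $\pi_t\ge\varphi_t$, and hence $\varphi_{t+1}\le\varphi_t(1-\varphi_t/2)$. As long as $\varphi_{t+1}>0$, this implies $1/\varphi_{t+1}\ge1/\varphi_t+1/2$. Thus $\varphi_T\le2/(T+2)$, and the claim follows from \eqref{eq:ends}.
\end{proof}

For the schedules of Corollary~\ref{cor:family}, the bound is $O(1/T)$ if $\theta>1$ and $T^{-1+o(1)}$ if $\frac12<\theta\le1$. At $\theta=\frac12$ it is $T^{-1+2c^2/\log2+o(1)}$. To reach the threshold itself, we apply the theorem from a later starting time.

\begin{corollary}\label{cor:suff}
If $f$ is convex and Condition~\ref{cond:2} holds, then $\Delta_t\to0$.
\end{corollary}

\begin{proof}
If $\{M_t\}$ is bounded, then $\Delta_t\le g_t\to0$ by Lemma~\ref{lem:bounded}. Otherwise, let $c=\inf_{t\ge2}P_t\omega(t)$ and choose $s$ with $M_s\ge320L/c$. The iterates from time $s$ onward form a run of Algorithm~1 with input $(x_s,L_s)$. For this run, the role of $\kappa_T$ at time $t$ is played by $L/(M_sP_t)\le\omega(t)/320$. By Lemma~\ref{lem:E},
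\[
E\big(\omega(t)/40\big)\le\frac{20}{\omega(t)}E\big(\omega(t)/10\big)\le\frac{20t}{\omega(t)} .
\]
Theorem~\ref{thm:rate} now yields $\Delta_t=O(1/\omega(t))$.
\end{proof}

\section{Lower Bounds under Specific Instances}\label{sec:lower}

We first build a chain of ascents in one dimension that matches Theorem~\ref{thm:overshoot}. We then embed it in a convex problem on which it is triggered infinitely often. The last two subsections treat nonconvex objectives and constant damping.

\subsection{Overshoot in One Dimension}

\begin{theorem}\label{thm:overshoot-lb}
For every $\kappa\ge400$, there are a convex instance with $\cA=\{-1,1\}$ and an input with $L/L_0=\kappa$ such that, for every damping sequence, $\max_t\Delta_t\ge E(\kappa/1500)\,\Delta_0>0$. The same example applies to the gradient step on $\R$.
\end{theorem}

For $r_t\equiv1$, the worst-case overshoot thus lies between $E(\kappa/1500)$ and $E(8\kappa)$. Both bounds are $\kappa^{(1/2+o(1))\log_2\kappa}$. To construct the example, define for $j\ge1$
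\begin{equation}\label{eq:levels}
\lambda_j:=\frac1{j2^j},\qquad a_j:=\big(8\cdot2^{-(j^2+9j)/2}\big)^{1/2},\qquad u_j:=(-1)^ja_j,
\end{equation}
and let $a_0=u_0=0$. Then $a_1=1/2$ and $a_{j+1}=2^{-(j+5)/2}a_j$ for $j\ge1$.

\begin{lemma}\label{lem:cascade}
There is a convex function $\psi:\R\to\R$ with $50$-Lipschitz derivative and $\psi(0)=\psi'(0)=0$ such that the following hold for all $j\ge1$, with $\ell$ computed for $\psi$.
\begin{enumerate}[label=(\roman*)]
\item $u_j-\psi'(u_j)/\lambda_j=u_{j-1}$ and $|\psi'(u_j)|\ge\lambda_ja_j$.
\item $\ell(u_{j+1},u_j)=\lambda_j$ and $\ell(u_1,0)\le1$.
\item $0<\psi(u_j)\le\lambda_ja_j^2/j$ and $\psi(u_1)\ge1/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prescribe the step lengths, the slopes and the increases of $\psi$ as
\[
s_j:=a_j+a_{j-1},\qquad G_j:=\lambda_js_j,\qquad\delta_j:=\frac{\lambda_{j+1}s_{j+1}^2}{j}=\frac{\lambda_js_{j+1}^2}{2(j+1)} .
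\]
We have $a_j\le s_{j+1}\le\frac98a_j$. Since $j2^{-(j+5)/2}\le3/16$, we also have $s_{j+2}\le a_j/(4j)$. Together with $\lambda_{j+1}\le\lambda_j/2$, this gives $G_{j+2}\le G_j/16$ and
\begin{equation}\label{eq:chain}
\delta_{j+1}=\frac{G_{j+2}s_{j+2}}{j+1}\le G_{j+2}(a_j-a_{j+2})\le\frac{\lambda_{j+1}}2\cdot\frac{a_j^2}{4j}\le\frac{\delta_j}8 .
\end{equation}
Define
\[
B_j:=\delta_j+\delta_{j+1}-G_{j+2}(a_j-a_{j+2}),\qquad h_j:=\frac{2B_j}{G_j-G_{j+2}} .
\]
By \eqref{eq:chain}, $\frac78\delta_j\le B_j\le\delta_j$. Using $\delta_j\le\frac{81}{256}\lambda_ja_j^2$ and $G_j\ge\lambda_ja_j$, we get $0<h_j\le\frac{27}{40}a_j<a_j-a_{j+2}$.

Let $\psi'(u)$ have the sign of $u$. On the half-line containing $u_j$, set $|\psi'(u)|=G_{j+2}$ for $a_{j+2}\le|u|\le a_j-h_j$, and let $|\psi'(u)|$ increase linearly to $G_j$ on $a_j-h_j\le|u|\le a_j$. Extend $\psi'$ by constants outside $[u_1,u_2]$, and set $\psi(0)=0$. Then $\psi'$ is continuous and nondecreasing. Since $s_j^2\le\frac{81}{64}2^{j+4}a_j^2$ and $(j+1)\lambda_j\le2^{1-j}$, its slopes satisfy
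\[
\frac{G_j-G_{j+2}}{h_j}\le\frac{4G_j^2}{7\delta_j}=\frac87(j+1)\lambda_j\frac{s_j^2}{s_{j+1}^2}\le\frac87\cdot\frac{81}2<50 .
\]
The choice of $h_j$ gives $\psi(u_j)-\psi(u_{j+2})=\delta_j+\delta_{j+1}$, and hence $\psi(u_j)=\sum_{i\ge j}\delta_i$.

Part (i) holds because $\psi'(u_j)=(-1)^j\lambda_js_j$. For (ii),
\[
\ell(u_{j+1},u_j)=\frac{2(\delta_j+G_{j+1}s_{j+1})}{s_{j+1}^2}=2\Big(1+\frac1j\Big)\lambda_{j+1}=\lambda_j,
\]
and $\ell(u_1,0)=2(G_1s_1-\psi(u_1))/s_1^2\le2\lambda_1=1$. For (iii), \eqref{eq:chain} gives $\psi(u_j)\le\frac87\delta_j\le\lambda_ja_j^2/j$, while $\psi(u_1)\ge\delta_1=81/2048$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overshoot-lb}]
Let $j\ge2$ be the largest integer with $50j2^j\le\kappa$, so that $\kappa<150j2^j$. Take $f=\psi$, $x_0=u_j$, $L_0=\lambda_j$ and $L=\kappa\lambda_j\ge50$. On an interval, the Frank-Wolfe step equals $x_t-f'(x_t)/L_t$ whenever this point is feasible. By Lemma~\ref{lem:cascade}, $(x_t,L_t)=(u_{j-t},\lambda_{j-t})$ for $t<j$. The damping plays no role, because the estimates increase. Since $\psi(u_j)\le a_j^2/8$,
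\[
\frac{\Delta_{j-1}}{\Delta_0}\ge2^{(j^2+9j)/2-5}\ge2^{j^2/2}\ge E(j2^j/10)\ge E(\kappa/1500).\qedhere
\]
\end{proof}

\subsection{Nonconvergence for Convex Objectives}

\begin{theorem}\label{thm:convex-lb}
Suppose that Condition~\ref{cond:2} fails. There are a compact dictionary $\cA\subset\R^5$, a convex function $f$ with $100$-Lipschitz gradient, and an atom $x_{-1}$ with the following property. When Algorithm~1 is initialized from $x_{-1}$ as in \cite{GSH}, every linear subproblem has a unique solution, and $\Delta_t\ge1/32$ for infinitely many $t$.
\end{theorem}

The run repeats the following pattern at smaller and smaller scales. The iterate drifts along a nearly flat segment while the estimate decays to $\lambda_j$. A nearby atom is then selected, and the step toward it lands exactly on level $j$ of the chain in Lemma~\ref{lem:cascade}. The iterate climbs the chain and returns to a neighborhood of the minimizer. Each repetition places the chain on its own line, which avoids ties between atoms.

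Write points of $\R^5$ as $x=(u,y,w,z)$ with $u\in\R^2$. The objective is
\begin{equation}\label{eq:f}
f(x)=\Psi(u)+\phi(y)+\tfrac12w^2+z,\qquad\Psi(u):=\psi(\|u_+\|)+\psi(-\|u_-\|).
\end{equation}
Here $u_\pm=\max\{\pm u,0\}$ componentwise, and $\phi$ is an even convex function with $\phi(0)=0$ that we construct below.

Both terms of $\Psi$ are convex, being nondecreasing convex functions of the convex functions $\|u_\pm\|$. The first has gradient $R(u_+)$, where $R(b)=\psi'(\|b\|)b/\|b\|$ and $R(0)=0$. If $b,b'$ have norms $s,s'$ and enclose the angle $\vartheta$, then
\[
\|R(b)-R(b')\|^2=(\psi'(s)-\psi'(s'))^2+2\psi'(s)\psi'(s')(1-\cos\vartheta)\le50^2\|b-b'\|^2 .
\]
The second term is analogous, so $\nabla\Psi$ is $100$-Lipschitz. For every unit vector $e\ge0$ and every $s\in\R$,
\begin{equation}\label{eq:line}
\Psi(se)=\psi(s),\qquad\nabla\Psi(se)=\psi'(s)e .
\end{equation}

We start Algorithm~1 at time $-1$, with $x_{-1}=(0,-\frac14,0,\frac18)$ and $L_{-1}=r_{-1}=1$. Its first step will be a full step with $\ell(x_{-1},x_0)=1$, which reproduces the initialization of \cite{GSH}. Let $e_\infty=(1,0)$ and $\cA_\infty=\{0,(e_\infty,0,0,0),(-e_\infty,0,0,0)\}$.

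\begin{definition}\label{def:stage}
A \emph{stage} consists of a finite dictionary $\cB\supset\cA_\infty$, a time $T\ge0$, a point $\hat x=(0,-\hat\sigma,\hat w,\hat z)$ with $\hat\sigma>0$ and $\hat w\ge0$, and a choice of $\phi'$ on $[\hat\sigma,\infty)$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\phi'$ is nondecreasing and $2$-Lipschitz on $[\hat\sigma,\infty)$, and $\phi'(\hat\sigma)=\hat\sigma$;
\item $\|\hat x\|^2<\hat z\le\hat\sigma/2$;
\item every atom $v=(u,y,w,z)\in\cB\setminus\cA_\infty$ satisfies $\|u\|\le1$, $z>0$ and $\nabla f(\hat x)^\top v>0$;
\item the run on $\cB$ has $x_{T-1}=\hat x$ and $L_{T-1}\le1$, its iterates up to time $T-1$ have $|y|\ge\hat\sigma$, and its linear subproblems before time $T-1$ have unique solutions, which lie outside $\cA_\infty$.
\end{enumerate}
\end{definition}

Property (d) is meaningful because $\phi$ is even and the algorithm uses only gradients and differences of function values. These are determined on $\{|y|\ge\hat\sigma\}$ by the given part of $\phi'$.

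\begin{lemma}\label{lem:extend}
Suppose that Condition~\ref{cond:2} fails. For every stage and every $\varepsilon>0$, there is a stage with a later time that extends its dictionary, its function $\phi'$ and its run. The new atoms lie within distance $\varepsilon$ of $\cA_\infty$, the new value of $\hat\sigma$ is at most half the old one, and $\Psi\ge1/32$ at one of the new iterates.
\end{lemma}

\begin{proof}
By (d), we may shrink $\varepsilon$ so that atoms within distance $\varepsilon$ of $\cA_\infty$ are strictly suboptimal in the finitely many subproblems before time $T-1$. Adding such atoms does not change the run up to time $T-1$. Choose a unit vector $e\ge0$ with $\|e-e_\infty\|<\varepsilon/2$ such that no atom of $\cB$ has $u=\pm e$. By (c), there is $\mu\in[\frac12,1)$ such that $|e^\top u|\le\mu$ for all atoms of $\cB$.

\emph{Step 1: the level.} Since Condition~\ref{cond:2} fails, $P_t\to0$. For $j\ge1$, let $\tau=\tau_j$ be the first $t\ge T$ with $P_{t+1}\le\lambda_jP_T$. There are arbitrarily large $t$ with $4P_t\omega(t)\le P_T$. For such $t$ and $j=\lceil\sqrt{2\log_2t}\rceil$, we have $1/\lambda_j\le4\omega(t)$, so $\tau_j<t\le2^{j^2/2}$. Hence $\tau_j\le2^{j^2/2}$ for infinitely many $j$.

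From now on, $j\to\infty$ along these indices with the stage and $e$ fixed, and all inequalities are asserted for sufficiently large $j$. In particular, $\tau>T$. Write $a=a_j$ and $\lambda=\lambda_j$, and note that $a=o(\lambda^k)$ for every fixed $k$. Let $\bar L_t=P_t/P_T$, which lies in $(\lambda,1]$ for $T\le t\le\tau$. Define
\[
S=\sum_{t=T}^{\tau-1}\frac1{\bar L_t},\qquad\sigma=\frac{a^2}\lambda,\qquad\sigma^+=(1+\lambda)\sigma,\qquad\rho=\sigma+\sigma^+S,\qquad\bar z=4a^2 .
\]
We have $1\le S\le2^{j^2/2}/\lambda$, so \eqref{eq:levels} gives $a^2S/\lambda^2\le8j^32^{-3j/2}\to0$. Since $2\sigma<\rho\le3\sigma S$, it follows that
\begin{equation}\label{eq:scales}
\rho\to0,\qquad\sigma\rho=o(a^2),\qquad\bar z=4\lambda\sigma=o(\rho),\qquad\sigma^2=o(\lambda a^2).
\end{equation}

\emph{Step 2: the atoms.} We seek positive numbers $N,\eta,\zeta$ such that
\begin{equation}\label{eq:kick}
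N=a^2+4\sigma^2+\zeta^2+\eta^2,\qquad2\sigma^2+\eta=\bar L_\tau N,\qquad2\psi(u_j)+4\sigma^2+\zeta^2=\lambda N .
\end{equation}
Eliminating $\eta$ and $\zeta$ leaves
\[
(1-\lambda)N-a^2+2\psi(u_j)-(\bar L_\tau N-2\sigma^2)^2=0 .
\]
By Lemma~\ref{lem:cascade}(iii), $\psi(u_j)=o(\lambda a^2)$. The left-hand side is therefore $N-a^2+o(a^2)$, uniformly for $N\in[a^2/2,2a^2]$, and it has a root $N\sim a^2$. The last two equations in \eqref{eq:kick} then give $\eta\sim\bar L_\tau a^2$ and $\zeta^2\sim\lambda a^2$. In particular, $\zeta>0$ exists and $\lambda a^2/2\le\eta\le2a^2$. Set
\[
m=\frac{\bar z-\sigma^2}\eta\in\Big(1,\frac8\lambda\Big],\qquad\bar\sigma=\frac{\sigma+\sigma^+}2,\qquad\beta=(2m-1)\sigma+\frac{\bar z-\sigma^2}{\bar\sigma},
\]
and add to $\cB$ the five atoms
\begin{align*}
\vin&=(0,\rho,0,\bar z),&\vnear&=\big(mu_je,\,-(2m-1)\sigma,\,m\zeta,\,\sigma^2\big),\\
\vfar&=(0,-\beta,0,\bar z),&v^\pm&=(\pm e,\,-\sigma,\,\zeta,\,\bar z-\eta).
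\end{align*}
We have $ma\to0$, $m\sigma\to0$, $m\zeta\to0$ and $\beta\le16\sigma/\lambda+4\lambda\to0$. Thus $\vin$, $\vfar$ and $\vnear$ tend to $0$, and all five atoms lie within $\varepsilon$ of $\cA_\infty$. All five have $z>0$ and $w\ge0$, and all except $\vin$ have $y<0$.

\emph{Step 3: the function.} On $[\sigma,\hat\sigma]$, let $\phi'$ be the piecewise linear interpolant of
\[
(\sigma,\sigma),\quad(2\sigma,\sigma^+),\quad(\rho,\sigma^+),\quad(\hat\sigma/2,\chi),\quad(\hat\sigma,\hat\sigma),
\]
where $\chi$ is the solution of the linear equation
\begin{equation}\label{eq:tune}
\int_\rho^{\hat\sigma}\phi'(y)\,dy=\tfrac12\big(\hat\sigma^2-\rho^2-(\hat z-\bar z)^2\big).
\end{equation}
As $j\to\infty$, we have $\chi\to\hat\sigma/2-\hat z^2/\hat\sigma$. The last two slopes therefore tend to $1\mp2\hat z^2/\hat\sigma^2$, which lie in $[\frac12,\frac32]$ by (b). The first two slopes are $\lambda$ and $0$. Hence (a) holds on $[\sigma,\infty)$.

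\emph{Step 4: the entry.} The gradient at $x_{T-1}=\hat x$ is $(0,-\hat\sigma,\hat w,1)$. Its inner product with $\vin$ is $\bar z-\hat\sigma\rho<0$ by \eqref{eq:scales}. Its inner product with every other atom is nonnegative, by (c) and the signs noted in Step~2. So $\vin$ is the unique solution of the subproblem. By (b), $g_{T-1}\ge\hat z>\|\hat x-\vin\|^2$. As $L_{T-1}\le1$, the step is full and $x_T=\vin$. By \eqref{eq:tune} and the evenness of $\phi$,
\[
f(\vin)-f(\hat x)-\nabla f(\hat x)^\top(\vin-\hat x)=-\int_\rho^{\hat\sigma}\phi'(y)\,dy+\hat\sigma(\rho+\hat\sigma)+\frac{\hat w^2}2=\frac12\|\vin-\hat x\|^2 .
\]
Therefore $L_T=1$.

\emph{Step 5: the drift.} At a point $(0,y,0,\bar z)$ with $y\in[\sigma,\rho]$, the gradient is $(0,\phi'(y),0,1)$ with $\phi'(y)\in[\sigma,\sigma^+]$. Its inner product with $\vnear$ is negative, because $m>1$. Its inner products with $\vin$, with $v^\pm$ and with the atoms of $\cB$ are nonnegative. For $v^\pm$ this follows from $\bar z-\eta\ge2a^2>\sigma\sigma^+$, and for $\cB\setminus\cA_\infty$ it follows from $z>0$ and $\sigma^+\to0$. By the choice of $\beta$,
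\[
(0,\phi'(y),0,1)^\top(\vfar-\vnear)=(\bar z-\sigma^2)\big(1-\phi'(y)/\bar\sigma\big).
\]
The unique solution of the subproblem is thus $\vfar$ for $y\ge2\sigma$, and $\vnear$ for $y=\sigma$. We claim that, for $T\le t\le\tau$,
\[
x_t=(0,y_t,0,\bar z),\qquad y_t=\sigma+\sigma^+\sum_{i=t}^{\tau-1}\frac1{\bar L_i},\qquad L_t=\bar L_t .
\]
This holds at $t=T$. If it holds at $t<\tau$, then $y_t>2\sigma$, so the iterate moves toward $\vfar$ by the distance $\sigma^+/\bar L_t<y_t+\beta$. Since $\phi'$ is $\lambda$-Lipschitz on $[\sigma,\rho]$, we have $\ell(x_t,x_{t+1})\le\lambda<r_t\bar L_t$. Hence $L_{t+1}=\bar L_{t+1}$, and the claim follows by induction.

\emph{Step 6: landing on the chain.} At $x_\tau=(0,\sigma,0,\bar z)$, the selected atom is $\vnear$. We can write $\vnear=x_\tau+m(x'-x_\tau)$ with
\[
x'=(u_je,\,-\sigma,\,\zeta,\,\bar z-\eta).
\]
By \eqref{eq:kick}, $\|d_\tau\|^2=m^2N$ and $g_\tau=m(2\sigma^2+\eta)=m\bar L_\tau N$. Therefore $\gamma_\tau=1/m$ and $x_{\tau+1}=x'$. Since $\phi$ is even and $\phi'(\sigma)=\sigma$, the last equation in \eqref{eq:kick} gives
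\[
\ell(x_\tau,x_{\tau+1})=\frac{2\psi(u_j)+4\sigma^2+\zeta^2}N=\lambda .
\]
The definition of $\tau$ ensures $r_\tau\bar L_\tau\le\lambda$, so $L_{\tau+1}=\lambda_j$.

\emph{Step 7: the ascents.} Let $\hat x'=(0,-\sigma,\zeta,\bar z-\eta)$, so that $\nabla f(\hat x')=(0,-\sigma,\zeta,1)$. This gradient vanishes on $\cA_\infty$ and has a positive inner product with every other atom. For the old atoms, this follows from $z>0$ and $\sigma,\zeta\to0$. For $\vin$, it follows from $\bar z>\sigma\rho$, which is \eqref{eq:scales}. For the other four new atoms, it follows from their signs. Moreover, $\nabla f(\hat x')^\top v^\pm\le5a^2$.

For $1\le i\le j$, consider the point $\hat x'+(u_ie,0,0,0)$. By \eqref{eq:line}, its gradient is $\nabla f(\hat x')+(\psi'(u_i)e,0,0,0)$. Let $G=|\psi'(u_i)|$, which is at least $\lambda a$. One of $v^\pm$ has inner product at most $-G+5a^2$ with this gradient, while every other atom has inner product at least $-\mu G$. Since $(1-\mu)\lambda a>5a^2$, the former is the unique solution of the subproblem.

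The algorithm therefore stays on the segment $[v^-,v^+]$, where it coincides with Algorithm~1 for $\psi$ on $[-1,1]$. By Lemma~\ref{lem:cascade}, it visits $u_j,u_{j-1},\dots,u_1,0$. In particular,
\[
\Psi=\psi(u_1)\ge\tfrac1{32}\ \text{ at time }\tau+j,\qquad x_{\tau+j+1}=\hat x',\qquad L_{\tau+j+1}\le1 .
\]
Finally, $\|\hat x'\|^2=o(a^2)$ and $2a^2\le\bar z-\eta\le4\lambda\sigma\le\sigma/2$, which is (b) for $\hat x'$. Properties (a), (c) and (d) were checked above. We have obtained a stage with point $\hat x'$ and time $\tau+j+2$, and $\sigma\le\hat\sigma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex-lb}]
The choices $\cB=\cA_\infty\cup\{x_{-1}\}$, $T=0$, $\hat x=x_{-1}$ and $\phi'(y)=y$ on $[\frac14,\infty)$ form a stage. Apply Lemma~\ref{lem:extend} repeatedly, with $\varepsilon=1/k$ in the $k$-th application, and let $\cA$ be the union of the dictionaries. All accumulation points of $\cA$ lie in $\cA_\infty$, so $\cA$ is compact.

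The stages define $\phi'$ on $(0,\infty)$. It is nondecreasing and $2$-Lipschitz, and it tends to $0$ at the origin by (a). Its odd extension defines $\phi$, and the function \eqref{eq:f} is then convex with $100$-Lipschitz gradient. All atoms have $z\ge0$, so $f\ge\Psi\ge0=f(0)$ on $\cX$.

Each subproblem keeps its unique solution in all later stages, and hence over $\cA$. The constructed sequence is therefore the run of Algorithm~1 on $\cA$. Every application of the lemma contributes an iterate with $\Delta_t\ge1/32$.
\end{proof}

The dictionary in this example is countably infinite. We do not know whether polytopes allow faster forgetting.

\subsection{Nonconvergence for Nonconvex Objectives}

Without convexity, the iterate can wait near a local maximizer for as long as the estimate needs to decay. A single instance then works for all damping sequences that violate Condition~\ref{cond:1}.

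\begin{theorem}\label{thm:nonconvex-lb}
Let $\cA=\{0,2\}$, $f(x)=-\frac12x^2+4\max\{x-1,0\}^2$ and $L_0=1$. If Condition~\ref{cond:1} fails, there is $x_0\in[0,1]$ such that $g_t\ge1/2$ for infinitely many $t$.
\end{theorem}

\begin{proof}
Here $L=7$, and $x_{t+1}$ is the projection of $x_t-f'(x_t)/L_t$ onto $[0,2]$. We regard the iterates as functions of $x_0$. Call a pair $(J,T)$ \emph{full} if $J$ is a compact interval on which $x_T$ and $L_T$ are continuous and $x_T(J)=[0,1]$. The pair $([0,1],0)$ is full. We show that every full pair $(J,T)$ admits a full pair $(J',t+2)$ with $J'\subset J$, $t>T$, and $g_t\ge1/2$ on $J'$. A common point of the resulting nested intervals then proves the theorem.

We use twice the following elementary fact. If the continuous image of a compact interval contains a compact interval $I$, then some compact subinterval is mapped exactly onto $I$.

Starting from $(\bar x_T,\bar L_T)=(x_T,L_T)$, define the continuous functions
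\[
\bar x_{s+1}=(1+1/\bar L_s)\,\bar x_s,\qquad\bar L_{s+1}=\max\{1,\,r_s\bar L_s\}.
\]
Since $f(x)=-x^2/2$ on $[0,1]$, they agree with the run as long as $0<\bar x_s\le1$. Choose $t>T$ with $7P_t\le P_T$, so that $\bar L_t=1$ on $J$. The image $\bar x_t(J)$ contains $[0,1]$, so a compact interval $J_1\subset J$ is mapped onto $[\frac47,\frac23]$. On $J_1$ we have $0<\bar x_T<\dots<\bar x_t<1$. Hence $x_t=\bar x_t$, $L_t=1$ and $g_t=x_t(2-x_t)\ge1/2$.

Next, $x_{t+1}=2x_t\in[\frac87,\frac43]$ and $\ell(x_t,x_{t+1})=|8(2-1/x_t)^2-1|\le1$. Thus $L_{t+1}\in[r_t,1]$ and $x_{t+2}$ are continuous on $J_1$. Since $f'(\frac87)=0$ and $f'(\frac43)=\frac43$, the function $x_{t+2}$ takes the values $\frac87$ and $0$. Choose a compact interval $J'\subset J_1$ with $x_{t+2}(J')=[0,1]$. On $J'$ we have $x_{t+2}\ne x_{t+1}$, so $L_{t+2}$ is continuous as well.
\end{proof}

\subsection{Cycling under Constant Damping}

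Theorem~\ref{thm:main} concerns the whole sequence of iterates. The best iterate is less sensitive. By Lemma~\ref{lem:basic}(i), at most $\log_{3/2}\kappa_t$ of the first $t$ iterations increase the estimate by a factor above $3/2$. Each of these raises $f$ by at most $LD^2/2$, and every other iteration $s$ lowers it by at least $p_s/4$. Hence $\liminf_tg_t=0$ whenever $\log(1/P_t)=o(t)$. With a constant damping factor, as is common in backtracking, even the best iterate can fail.

\begin{proposition}\label{prop:cycle}
For every $r\in(0,1)$, there are a one-dimensional convex instance and an input for which Algorithm~1 with $r_t\equiv r$ is periodic and never visits a minimizer.
\end{proposition}

\begin{proof}
Choose $k\ge4$ with $r^k\le1/4$, and let $s=r^{-(k-1)}$ and $S=\sum_{i=0}^{k-1}r^{-i}\ge4$. Define
\[
\Lambda=\frac{1-2/S}{2-s^2/S^2}\in\big[\tfrac14,1\big),\qquad b=\frac{\Lambda s^2}{\Lambda S+1}\in(0,s),\qquad L=\frac{\Lambda S+1}b .
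\]
Take $f(x)=-x+\frac L2\max\{x,0\}^2$, $\cA=\{-S,S\}$, $x_0=b-S$ and $L_0=1$. While the iterates are negative, $L_i=r^i$ and $x_{i+1}=x_i+r^{-i}$. Thus $x_{k-1}=b-s<0$ and $x_k=b$. Since $\ell(x_{k-1},x_k)=Lb^2/s^2=\Lambda\ge r^k$, we get $L_k=\Lambda$. Now $f'(b)=\Lambda S$, so $x_{k+1}=b-S=x_0$. Finally,
\[
\ell(x_k,x_{k+1})=\frac2{S^2}\Big(S-\frac{\Lambda s^2}2+\Lambda S^2\Big)=1 .
\]
Hence $L_{k+1}=L_0$, and also $L_0\le L$, as the algorithm requires. All iterates are interior points at which $f'\ne0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCP} J.~Bolte, C.~W.~Combettes, and E.~Pauwels. The iterates of the Frank-Wolfe algorithm may not converge. \emph{Mathematics of Operations Research}, 2024.
\bibitem{dB} N.~G.~de Bruijn. On Mahler's partition problem. \emph{Indagationes Mathematicae}, 10, 1948.
\bibitem{BDH} O.~Burdakov, Y.-H.~Dai, and N.~Huang. Stabilized Barzilai-Borwein method. \emph{Journal of Computational Mathematics}, 37, 2019.
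\bibitem{CBP} A.~Carderera, M.~Besan\c{c}on, and S.~Pokutta. Simple steps are all you need: Frank-Wolfe and generalized self-concordant functions. In \emph{NeurIPS}, 2021.
\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.
\bibitem{GSH} K.-H.~Giang-Tran, S.~Shafiee, and N.~Ho-Nguyen. Auto-conditioned Frank-Wolfe algorithms. arXiv:2605.15512, 2026.
\bibitem{Jaggi} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{LLX} G.~Lan, T.~Li, and Y.~Xu. Projected gradient methods for nonconvex and stochastic smooth optimization: New complexities and auto-conditioned stepsizes. arXiv:2412.14291, 2024.
\bibitem{LL} T.~Li and G.~Lan. A simple uniformly optimal method without line search for convex optimization. \emph{Mathematical Programming}, 2025.
\bibitem{Mahler} K.~Mahler. On a special functional equation. \emph{Journal of the London Mathematical Society}, 15, 1940.
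\bibitem{MM} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. In \emph{ICML}, 2020.
\bibitem{Ped} F.~Pedregosa, G.~Negiar, A.~Askari, and M.~Jaggi. Linearly convergent Frank-Wolfe with backtracking line-search. In \emph{AISTATS}, 2020.
\bibitem{Tak} S.~Takahashi. Adaptive conditional gradient sliding: Projection-free and line-search-free acceleration. arXiv:2601.20443, 2026.
\bibitem{YI} S.~Yagishita and M.~Ito. Simple linesearch-free first-order methods for nonconvex optimization. arXiv:2509.14670, 2025.
\bibitem{YLFH} J.~Yang, X.~Li, I.~Fatkhullin, and N.~He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. In \emph{NeurIPS}, 2023.
\bibitem{Yuan} G.~Yuan. Adaptive Lipschitz-free conditional gradient methods for stochastic composite nonconvex optimization. arXiv:2603.06369, 2026.
\end{thebibliography}

\end{document}
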